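\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}

\title{Minimax Objective Regret for Online Optimization with Polynomial Losses and Locally Observed Non-convex Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rate of objective regret for online optimization in $\bR^n$ with polynomial losses and fixed, smooth, possibly non-convex long term constraints. Each loss is revealed after its round, the constraints are observed only through their values and gradients at the points played, and a Slater point is given. For convex quadratic losses, Zhang, Liu and Xiao obtained average regret $\cO(T^{-1/2})$ by an argument that needs a convex augmented Lagrangian. Without that hypothesis, we show that no deterministic algorithm makes both regret and constraint violation vanish, and that randomized algorithms can keep both at order $T^{-1/2}$ if and only if $n\le5$. For $n\ge5$ and Slater margin $\varepsilon_0\in(0,1]$, the minimax expected regret of algorithms that meet the long term constraints in expectation is $\Theta(\min\{1,(\varepsilon_0^nT^2)^{-1/(n-1)}\})$, with constants depending on $n$ and the regularity bounds. For losses of degree at most $k$, where $k\ge2$, the number $n-1$ is replaced by $n-2/k$. If violations in different rounds may not cancel, the optimal joint rate is $\Theta(T^{-\min\{1/2,2/n\}})$.
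\end{abstract}

\section{Introduction}\label{sec:intro}

Long term constraints allow an online learner to make infeasible decisions, provided that the constraints hold on average. They were proposed in \cite{MJY} as a way to avoid projections in online convex optimization. For convex problems, average regret $\cO(T^{-1/2})$ is compatible with very small violation \cite{YN}, even when the constraints are observed only at the points played \cite{HA}.

Less is known about non-convex constraints. The algorithms in \cite{Cast,PXH} rely on regret minimizers or global optimization oracles for non-convex Lagrangians. In \cite{SY}, an unknown constraint is learned from noisy values, and the violation is bounded through an eluder dimension. Zhang, Liu and Xiao \cite{ZLX} proposed an online proximal method of multipliers (OPMM) that uses only quadratic minorants of the constraints at the current point. Besides regret bounds for the Karush--Kuhn--Tucker conditions, they state that OPMM has objective regret $\cO(T^{-1/2})$ for convex quadratic losses, even on a non-convex feasible set \cite[Proposition 10]{ZLX}. The proof uses convexity of the augmented Lagrangian, although the statement omits this hypothesis. We ask what remains of this guarantee, for any algorithm, when the hypothesis is dropped.

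Let $\cC\subset\bR^n$ be convex and compact with diameter $D_0>0$, and let
\[
\Phi=\{x\in\cC: g_i(x)\le0,\ i=1,\ldots,p\}.
\]
In round $t=1,\ldots,T$ the learner plays $x^t\in\cC$. It then observes the whole loss $f_t$, together with $g_i(x^t)$ and $\nabla g_i(x^t)$ for all $i$. The loss may depend on earlier rounds, but not on the random choices made in round $t$. Performance is measured by
\begin{gather*}
\Reg=\frac1T\sum_{t=1}^Tf_t(x^t)-\min_{z\in\Phi}\frac1T\sum_{t=1}^Tf_t(z),\\
\Vio_i=\frac1T\sum_{t=1}^Tg_i(x^t),\qquad
\Vio_i^+=\frac1T\sum_{t=1}^T[g_i(x^t)]_+.
\end{gather*}
We suppose that the losses are polynomials of degree at most $k$ with bounded coefficients, where $k\ge2$ is fixed. We also suppose that each $\nabla g_i$ is $L_g$-Lipschitz and that a point $\widehat x\in\cC$ with $g_i(\widehat x)\le-\varepsilon_0$ for all $i$ is given. Section \ref{sec:aux} states these assumptions precisely. Each round then supplies the quadratic approximations
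\[
q_i^t(x):=g_i(x^t)+\langle\nabla g_i(x^t),x-x^t\rangle-\frac{L_g}2\|x-x^t\|^2,
\]
which are of the kind used by OPMM and satisfy
\begin{equation}\label{eq:minorant}
q_i^t(x)\le g_i(x)\le q_i^t(x)+L_g\|x-x^t\|^2,\qquad x\in\cC.
\end{equation}

Our lower bounds are attained by an algorithm that we call online quadratic elimination (OQE). Let $\phi(x)$ be the vector of monomials $(x-\widehat x)^\beta$, $1\le|\beta|\le k$, multiplied by a positive constant depending on $n,k,D_0$ so that $\|\phi\|\le1$ on $\cC$. After subtracting $f_t(\widehat x)$ and rescaling all losses by a common constant, we may write
\[
f_t(x)=\langle\theta^t,\phi(x)\rangle,\qquad\|\theta^t\|\le1.
\]
Set
\begin{equation}\label{eq:par}
\begin{gathered}
d=\max\{4,\,n-2/k\},\qquad
\mu=\varepsilon_0^{-1}\big(\varepsilon_0^{1/k}T\big)^{-2/d},\qquad R=\mu T,\\
\alpha=\sqrt T,\qquad \tau=\kappa_g\varepsilon_0T^{-1/2},
\end{gathered}
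\end{equation}
where $\kappa_g$ bounds the norms of the gradients $\nabla g_i$. Let $\cX_1\subset\cC$ be a finite set that contains $\widehat x$ and comes within distance $\varepsilon_0T^{-1/2}$ of every point of $\cC$.

The algorithm maintains a set $\cX_t$ of candidates and a vector $u^t$ in the convex hull of $\phi(\cC)$. For $1\le t\le T+1$, define
\begin{align*}
S^t&=\sum_{s<t}\theta^s,&
H_t&=\max\Big\{\sqrt T,\ \max_{s\le t}\|S^s\|\Big\},\\
\Delta_t(x)&=\sum_{s<t}\langle\theta^s,\phi(x)-u^s\rangle,&
M_t(x)&=R+\max_{s\le t}\Delta_s(x),\\
\gamma_t(x)&=\min\Big\{1,\frac{M_t(x)}{14\sqrt{TH_t}}\Big\},&
v^t(x)&=(1-\gamma_t(x))\phi(x),
\end{align*}
and let $U_t$ be the convex hull of $\{v^t(x):x\in\cX_t\}$. Thus $\Delta_t(x)$ is the learner's lead over the point $x$, and $M_t(x)-R$ is the largest lead it has ever held.

\begin{algo}[OQE with parameter $\eta$]
Let $0\le\eta\le1$ and $u^1=0$. For $t=1,\ldots,T$:
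\begin{enumerate}
\item Choose a distribution $\pi_t$ on $\cX_t$ with $u^t=\sum_x\pi_t(x)v^t(x)$, taking $\pi_1(\widehat x)=1$. Draw $y^t\sim\pi_t$.
\item With probability $(1-\eta)(1-\gamma_t(y^t))$, set $\xi_t=1$ and play $x^t=y^t$. Otherwise set $\xi_t=0$ and play $x^t=\widehat x$.
\item Observe the feedback and set $\cX_{t+1}=\{x\in\cX_t:q_i^t(x)\le\tau,\ i=1,\ldots,p\}$.
\item Let $u^{t+1}$ be the Euclidean projection of $u^t-\theta^t/\alpha$ onto $U_{t+1}$.
\end{enumerate}
\end{algo}

Under the assumptions above, our results are the following.
\begin{itemize}
\item For $n\ge5$, the minimax expected regret subject to $\E\,\Vio_i\le0$ is
\[
\Theta\Big(\min\Big\{1,\ (\varepsilon_0^nT^2)^{-1/(n-2/k)}\Big\}\Big),
\]
uniformly in $T$ and $\varepsilon_0\in(0,1]$. For $n\le4$ and fixed $\varepsilon_0$ it is $\Theta(T^{-1/2})$. The lower bounds use convex losses, while the upper bound needs no convexity. Hence the rate $T^{-1/2}$ is attainable exactly for $n\le5$ when $k=2$, and exactly for $n\le4$ when $k\ge3$.
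\item With $\Vio_i^+$ in place of $\Vio_i$, the optimal joint rate of regret and violation is $\Theta(T^{-\min\{1/2,2/n\}})$. For quadratic losses, allowing violations to cancel therefore saves exactly one dimension.
\item Whenever $\Phi$ is non-convex, affine losses force every deterministic algorithm to have regret or violation bounded away from zero. An explicit example shows that \cite[Proposition 10]{ZLX} is false unless a hypothesis such as convexity of the augmented Lagrangian is added.
\end{itemize}

Several ingredients come from earlier work. Elimination by minorants is classical in global optimization \cite{Piy,BC}. Playing over all points not yet known to be infeasible is the long term scheme of \cite{SY}, and in our setting it gives the exponent $\min\{1/2,2/n\}$. The lower bounds adapt the hidden bump argument of \cite{NY} and Cover's argument against deterministic prediction \cite{Cover}. Spending negative regret on exploration appears in \cite{AC,QW}.

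The new ingredient is the pointwise mixing probability $\gamma_t(x)$, which pays for a possible violation at $x$ out of the largest past lead over $x$. A violation can go unpaid only at a point that has been nearly tied with the learner at \emph{every} earlier time. Such points lie near a level set of a polynomial, however the adversary moves the losses. By comparison, adversarial zooming in Lipschitz bandits \cite{PS} counts the points that are nearly optimal at \emph{some} time.

Section \ref{sec:aux} collects pathwise properties of OQE, and Section \ref{sec:upper} derives its regret bounds. Section \ref{sec:lower} proves the lower bounds and gives the example for OPMM. Section \ref{sec:concl} concludes, and the appendix proves a packing lemma.

\section{Auxiliary Properties of OQE}\label{sec:aux}

The following assumptions are in force in this section and the next.

\begin{assumption}\label{as:f}
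Each $f_t$ is a polynomial of degree at most $k$, and $|\partial^\beta f_t(x)|\le\kappa_f$ for $x\in\cC$ and $1\le|\beta|\le k$.
\end{assumption}

\begin{assumption}\label{as:g}
Each $g_i$ is differentiable. On $\cC$, we have $|g_i|\le\nu_g$ and $\|\nabla g_i\|\le\kappa_g$, and $\nabla g_i$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:slater}
The learner is given $\varepsilon_0\in(0,1]$ and $\widehat x\in\cC$ with $g_i(\widehat x)\le-\varepsilon_0$ for all $i$.
\end{assumption}

The learner also knows $T$, $k$, $\cC$ and the positive bounds $\kappa_f,\kappa_g,\nu_g,L_g$. The letter $c$ denotes a positive constant that may change from line to line and depends only on these four bounds and on $n,k,D_0$. In particular, it does not depend on $T$, $\varepsilon_0$ or $p$.

For fixed known $\varepsilon_0$, knowledge of $\widehat x$ does not affect the rates. Indeed, playing an $\varepsilon_0/(2\kappa_g)$-net of $\cC$ finds a point with margin $\varepsilon_0/2$ in a number of rounds independent of $T$.

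By \eqref{eq:minorant}, $\widehat x$ is never eliminated, so OQE is well defined. The sequences $M_t(x)$ and $H_t$ are nondecreasing, and
\[
M_t(x)\ge R\ge\sqrt T,\qquad \sqrt T\le H_t\le T,\qquad H_{t+1}\le H_t+1\le2H_t.
\]
We first bound the variation of the mixing probabilities.

\begin{lemma}\label{lem:var}
For $x\in\cC$ and $1\le t\le T+1$,
\[
\max_{s\le t}H_s\gamma_s(x)\le\frac{M_t(x)}{14},\qquad
\sum_{s<t}H_{s+1}|\gamma_{s+1}(x)-\gamma_s(x)|\le\frac{3M_t(x)}{14}.
\]
\end{lemma}

\begin{proof}
We omit the argument $x$. The first bound follows from $H_s\le T$ and $M_s\le M_t$. Since $\min\{1,\cdot\}$ is nonexpansive, for $s<t$ we have
\begin{align*}
14\sqrt T\,H_{s+1}|\gamma_{s+1}-\gamma_s|
&\le\sqrt{H_{s+1}}\,(M_{s+1}-M_s)+M_sH_{s+1}\big(H_s^{-1/2}-H_{s+1}^{-1/2}\big)\\
&\le\sqrt T\,(M_{s+1}-M_s)+2M_t\big(\sqrt{H_{s+1}}-\sqrt{H_s}\big).
\end{align*}
The right-hand sides sum to at most $3\sqrt T M_t$.
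\end{proof}

The next lemma limits how much of a lead can be lost. Its first step is the analysis of gradient descent against a moving comparator \cite{Zink}.

\begin{lemma}\label{lem:interval}
For $1\le l\le t\le T+1$ and $x\in\cX_t$,
\[
\Delta_l(x)-\Delta_t(x)\le\tfrac52\sqrt T+M_t(x).
\]
If the algorithm is run with $\gamma_s\equiv0$ for all $s$, the term $M_t(x)$ can be omitted.
\end{lemma}

\begin{proof}
We again omit the argument $x$. For $l\le s<t$, put $\widetilde u=u^s-\theta^s/\alpha$. We have $v^{s+1}\in U_{s+1}$, and both $\|\widetilde u-v^s\|$ and $\|\widetilde u-v^{s+1}\|$ are at most $3$. Hence
\[
\|u^{s+1}-v^{s+1}\|^2\le\|\widetilde u-v^{s+1}\|^2\le\|\widetilde u-v^s\|^2+6|\gamma_{s+1}-\gamma_s|.
\]
Expanding $\|\widetilde u-v^s\|^2$ gives
\[
\langle\theta^s,u^s-v^s\rangle\le\frac\alpha2\big(\|u^s-v^s\|^2-\|u^{s+1}-v^{s+1}\|^2\big)+\frac1{2\alpha}+3\alpha|\gamma_{s+1}-\gamma_s|.
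\]
Since $\alpha=\sqrt T\le H_{s+1}$, Lemma \ref{lem:var} yields
\begin{equation}\label{eq:ogd}
\sum_{s=l}^{t-1}\langle\theta^s,u^s-v^s\rangle\le\frac52\sqrt T+\frac9{14}M_t.
\end{equation}
Next, summation by parts gives
\[
\sum_{s=l}^{t-1}\gamma_s\theta^s=\gamma_tS^t-\gamma_lS^l-\sum_{s=l}^{t-1}(\gamma_{s+1}-\gamma_s)S^{s+1}.
\]
By Lemma \ref{lem:var} and $\|S^s\|\le H_s$, this vector has norm at most $5M_t/14$. As $v^s-\phi(x)=-\gamma_s\phi(x)$, we obtain
\begin{equation}\label{eq:mix}
\sum_{s=l}^{t-1}\langle\theta^s,v^s-\phi(x)\rangle\le\frac5{14}M_t.
\end{equation}
Adding \eqref{eq:ogd} and \eqref{eq:mix} proves the bound. When $\gamma_s\equiv0$, all the terms estimated through $M_t$ vanish.
\end{proof}

Applied from the time of the largest lead, this lemma shows that the mixing pays for itself.

\begin{proposition}\label{prop:lead}
For $1\le t\le T+1$ and $x\in\cX_t$, we have $\Delta_t(x)\ge-4R$.
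\end{proposition}

\begin{proof}
Choose $l\le t$ with $\Delta_l(x)=M_t(x)-R$. Lemma \ref{lem:interval} gives $-\Delta_t(x)\le R+\frac52\sqrt T\le4R$.
\end{proof}

We also need to count separated points near a level set of a polynomial. Estimates of this type follow from Remez inequalities and tube volume bounds \cite{BG,Won}. A direct proof is given in Appendix \ref{app}.

\begin{lemma}\label{lem:pack}
Let $Q=b+\langle\theta,\phi(\cdot)\rangle$ with $b\in\bR$ and $\|\theta\|=1$. Let $0<r\le D_0$ and $\zeta>0$. If $E\subset\cC$ has pairwise distances greater than $r$, then $|E|\le cr^{-n}$. If in addition $|Q|\le\zeta$ on $E$, then
\[
|E|\le cr^{-n}\big(r+\zeta^{1/k}\big).
\]
\end{lemma}

\section{Regret Analysis of OQE}\label{sec:upper}

Let $\rho_1=0$, and let $\rho_t=\min_{s<t}\|y^t-x^s\|$ for $t\ge2$. Since $y^t\in\cX_t$, inequality \eqref{eq:minorant} gives
\begin{equation}\label{eq:gy}
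g_i(y^t)\le\tau+L_g\rho_t^2.
\end{equation}
The part of $L_g\rho_t^2$ that is not offset by mixing with $\widehat x$ is
\[
Z_t:=\xi_t\big[L_g\rho_t^2-\varepsilon_0\gamma_t(y^t)\big]_+.
\]
The main step of the analysis is to bound its sum.

\begin{proposition}\label{prop:Z}
There is a constant $c_1$, with the same dependencies as $c$, such that almost surely, for every $\eta\in[0,1]$,
\[
\sum_{t=1}^TZ_t\le c_1\varepsilon_0R.
\]
\end{proposition}

\begin{proof}
For integers $j\ge0$ and $m\ge1$, put
\[
h=2^{-j}T,\qquad\omega=2^{j/2},\qquad r=2^{-m}D_0,\qquad\zeta=56L_g\,\omega r^2/\varepsilon_0,
\]
so that $\sqrt{Th}=\omega h=T/\omega$. The sets
\[
I_{j,m}=\{t:\ Z_t>0,\ \ h/2<H_t\le h,\ \ r<\rho_t\le2r\}
\]
partition the rounds with $Z_t>0$. Fix a nonempty one. For $t\in I_{j,m}$ we have $\xi_t=1$, so $x^t=y^t$ and $\gamma_t(y^t)<1$. By the definition of $\rho_t$, the points $y^t$, $t\in I_{j,m}$, have pairwise distances greater than $r$. Moreover, $Z_t>0$ implies $\gamma_t(y^t)<4L_gr^2/\varepsilon_0$, and therefore
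\begin{equation}\label{eq:M}
R\le M_t(y^t)=14\gamma_t(y^t)\sqrt{TH_t}\le\zeta h.
\end{equation}
We claim that
\begin{equation}\label{eq:count}
|I_{j,m}|\le cr^{-n}\zeta^{1/k}.
\end{equation}

\emph{Case 1: $h<2\sqrt T$.} Then \eqref{eq:M} and $R\ge\sqrt T$ give $\zeta\ge1/2$. The first bound of Lemma \ref{lem:pack} now implies \eqref{eq:count}.

\emph{Case 2: $h\ge2\sqrt T$.} Let $l$ be the first index with $\|S^l\|>h/2$. It exists and satisfies $l\le t$ for all $t\in I_{j,m}$, because $H_t>h/2\ge\sqrt T$. Hence $y^t\in\cX_l$, and Proposition \ref{prop:lead} and the definition of $M_t$ give
\[
-4R\le\Delta_l(y^t)\le M_t(y^t).
\]
By \eqref{eq:M}, $|\Delta_l(y^t)|\le4\zeta h\le8\zeta\|S^l\|$. The polynomial $Q=\Delta_l/\|S^l\|$ has the form required by Lemma \ref{lem:pack}, and it is the same for all $t\in I_{j,m}$. Thus $|I_{j,m}|\le cr^{-n}(r+\zeta^{1/k})$. Since $k\ge2$, $r\le D_0$ and $\omega/\varepsilon_0\ge1$, we have $r\le c\zeta^{1/k}$. This proves \eqref{eq:count}.

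Now $Z_t\le4L_gr^2$ on $I_{j,m}$ and $d\ge n-2/k$, so
\[
\sum_{t\in I_{j,m}}Z_t\le c\,\varepsilon_0^{-1/k}\omega^{1/2}r^{2-d}.
\]
By \eqref{eq:M}, the set $I_{j,m}$ is empty unless $r^2\ge\varepsilon_0\mu\omega/(56L_g)$. We sum the geometric series in $m$ and use the identity $(\varepsilon_0\mu)^{-d/2}=\varepsilon_0^{1/k}T$ from \eqref{eq:par}. This gives
\[
\sum_m\sum_{t\in I_{j,m}}Z_t\le c\,\varepsilon_0^{-1/k}\omega^{1/2}(\varepsilon_0\mu\omega)^{1-d/2}
=c\,\varepsilon_0R\,\omega^{(3-d)/2}\le c\,\varepsilon_0R\,2^{-j/4},
\]
where the last step uses $d\ge4$. Summing over $j$ finishes the proof.
\end{proof}

Propositions \ref{prop:lead} and \ref{prop:Z} give the main upper bound.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:f}--\ref{as:slater} hold, and run OQE with $\eta=\min\{1,(c_1+\kappa_g)\mu\}$. Then
\[
\E\,\Reg\le c\min\{1,\mu\},\qquad\E\,\Vio_i\le0,\quad i=1,\ldots,p.
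\]
For $\delta\in(0,1)$, with probability at least $1-\delta$ all these bounds hold without expectations after $c\sqrt{\log((p+1)/\delta)/T}$ is added to their right-hand sides. Here
\[
\mu=(\varepsilon_0^nT^2)^{-1/(n-2/k)}\ \text{ if } n\ge5,\qquad
\mu=\varepsilon_0^{-1-1/(2k)}T^{-1/2}\ \text{ if } n\le4.
\]
\end{theorem}

\begin{proof}
The formulas for $\mu$ follow from \eqref{eq:par}. Our normalization gives $\Reg\le2$. If $\eta=1$, then $\mu$ is bounded below by a constant and the algorithm always plays $\widehat x$, so the claims hold. Assume $\eta<1$. Let $\E_t$ denote expectation given $f_t$ and the first $t-1$ rounds.

Put $w=(1-\eta)(1-\gamma_t(y^t))$ and note that $1-w\ge\eta+w\gamma_t(y^t)$. If we condition also on $y^t$, then by \eqref{eq:gy} the mean of $g_i(x^t)$ is at most
\[
w(\tau+L_g\rho_t^2)-(1-w)\varepsilon_0\le\tau-\eta\varepsilon_0+w\big[L_g\rho_t^2-\varepsilon_0\gamma_t(y^t)\big]_+.
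\]
Since $\tau\le\kappa_g\varepsilon_0\mu$, it follows that
\begin{equation}\label{eq:drift}
\E_t[g_i(x^t)-Z_t]\le\tau-\eta\varepsilon_0\le-c_1\varepsilon_0\mu.
\end{equation}
Summing over $t$ and applying Proposition \ref{prop:Z} gives $\E\,\Vio_i\le0$.

For the regret, $\phi(\widehat x)=0$ implies
\begin{equation}\label{eq:loss}
\E_tf_t(x^t)=(1-\eta)\langle\theta^t,u^t\rangle\le\langle\theta^t,u^t\rangle+\eta.
\end{equation}
Given $z\in\Phi$, choose $\bar z\in\cX_1$ with $\|z-\bar z\|\le\varepsilon_0T^{-1/2}$. Then $g_i(\bar z)\le\tau$ for all $i$, so $\bar z\in\cX_{T+1}$ by \eqref{eq:minorant}. Proposition \ref{prop:lead} gives
\[
\sum_{t=1}^T\langle\theta^t,u^t\rangle\le\sum_{t=1}^Tf_t(\bar z)+4R\le\sum_{t=1}^Tf_t(z)+cR.
\]
This holds on every sample path and for all $z\in\Phi$. Together with \eqref{eq:loss}, it yields $\E\,\Reg\le c\mu$.

Finally, $|g_i(x^t)-Z_t|\le\nu_g+L_gD_0^2$ and $|f_t(x^t)|\le1$. The high probability statement follows from \eqref{eq:drift}, \eqref{eq:loss}, the same pathwise bounds, the Azuma--Hoeffding inequality and a union bound.
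\end{proof}

Playing $\widehat x$ cannot offset the clipped violation $\Vio_i^+$. For that measure we switch the mixing off, which leaves an optimistic scheme of the type in \cite{SY}.

\begin{proposition}\label{prop:clip}
Let Assumptions \ref{as:f}--\ref{as:slater} hold, and run OQE with $\eta=0$ and $\gamma_t\equiv0$. Then
\[
\E\,\Reg\le cT^{-1/2},\qquad\Vio_i^+\le cT^{-\min\{1/2,2/n\}},\quad i=1,\ldots,p.
\]
\end{proposition}

\begin{proof}
The regret bound follows as above from the last assertion of Lemma \ref{lem:interval}, with $l=1$. For the violation, let $n'=\max\{4,n\}$. The rounds with $\rho_t\le T^{-1/n'}$ contribute at most $T^{1-2/n'}$ to $\sum_t\rho_t^2$. Since $x^t=y^t$, Lemma \ref{lem:pack} shows that the rounds with $r<\rho_t\le2r$ contribute at most $cr^{2-n'}$. Summing over $r=2^mT^{-1/n'}\le D_0$, $m\ge0$, gives $\sum_t\rho_t^2\le cT^{1-2/n'}$. Now apply \eqref{eq:gy}.
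\end{proof}

\section{Lower Bounds for Online Optimization with Non-convex Constraints}\label{sec:lower}

We first show that no randomized algorithm improves on these rates. Let $\mathcal I$ be the class of instances with $\cC=[0,1]^n$, $p=1$, $\widehat x=(1,0,\ldots,0)$ and a sequence of losses that is fixed in advance and convex on $\cC$, such that Assumptions \ref{as:f}--\ref{as:slater} hold with
\[
\kappa_f=k!,\qquad\nu_g=2,\qquad\kappa_g=2k+4,\qquad L_g=2k^2+24.
\]
As $p=1$, we write $\Vio$ and $\Vio^+$ without an index.

For $z\in\cC$ and $r>0$, let
\[
\psi_z(x)=\big[1-\|x-z\|^2/r^2\big]_+^3.
\]
This function is $C^2$, takes values in $[0,1]$ and equals $1$ at $z$. It satisfies $\|\nabla\psi_z\|\le2/r$ and $\|\nabla^2\psi_z\|\le6/r^2$. Outside the open ball of radius $r$ about $z$, it vanishes together with its first two derivatives.

\begin{lemma}\label{lem:hide}
Fix an algorithm, a loss sequence, a constraint $g_\circ$ and a number $b>0$. Let $\mathcal Z\subset\cC$ have at least $4T$ points, with pairwise distances at least $2r$. Then there is $z\in\mathcal Z$ such that, under the constraint $g_z=g_\circ-b\psi_z$,
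\[
\Pr\big\{\psi_z(x^t)=0\text{ for all }t\le T\big\}\ge3/4.
\]
\end{lemma}

\begin{proof}
The open balls of radius $r$ about the points of $\mathcal Z$ are disjoint, so a run under $g_\circ$ visits at most $T$ of them. Hence the ball about some $z$ is visited with probability at most $1/4$. Whenever this ball is missed, the run under $g_z$ with the same random seed receives the same feedback and plays the same points, by induction on $t$.
\end{proof}

We apply the lemma to the grid $\mathcal Z_s=(2r\mathbb Z)^n\cap([0,s]\times[0,1]^{n-1})$, where $0<s\le1$. It has at least $s(2r)^{-n}$ points.

\begin{theorem}\label{th:lower}
Let $T\ge1$ and $\varepsilon_0\in(0,1]$. For every randomized algorithm, the following assertions hold.
\begin{itemize}
\item[(i)] If $n\ge2$, there is an instance in $\mathcal I$ with $f_t(x)=(x_1)^k$ for all $t$ and
\[
\E\,\Reg+\frac{\E\,\Vio}{2\varepsilon_0}\ge\frac12\min\Big\{\frac14,\ \big(4^{n+2}\varepsilon_0^nT^2\big)^{-1/(n-2/k)}\Big\}.
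\]
\item[(ii)] There is an instance in $\mathcal I$ with $f_t(x)=x_1$ for all $t$ on which
\[
\E\,\Reg\ge\tfrac18\qquad\text{or}\qquad\E\,\Vio^+\ge\tfrac1{16}(32T)^{-2/n}.
\]
\item[(iii)] There is an instance in $\mathcal I$ with $\E\,\Reg\ge cT^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $a$ be the minimum in the statement, let $r=\sqrt{\varepsilon_0a}\le1/2$, and put
\[
g_z(x)=2\varepsilon_0\big(2a-(x_1)^k-2a\psi_z(x)\big).
\]
The bump has height $4r^2$. Hence on $\cC$ we have $|g_z|\le2$, $\|\nabla g_z\|\le2k+8r$ and $\|\nabla^2g_z\|\le2k^2+24$. Also $g_z(\widehat x)\le2\varepsilon_0(2a-1)\le-\varepsilon_0$. So the instance lies in $\mathcal I$, with or without the bump. For $s=a^{1/k}$,
\[
|\mathcal Z_s|\ge2^{-n}\varepsilon_0^{-n/2}a^{-(n-2/k)/2}\ge4T.
\]
Take $z\in\mathcal Z_s$ from Lemma \ref{lem:hide}. Then $g_z(z)\le0$ and $f_t(z)\le a$. Since $f_t+g_z/(2\varepsilon_0)=2a(1-\psi_z)\ge0$, we get
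\[
\E\,\Reg+\frac{\E\,\Vio}{2\varepsilon_0}\ge\frac34\cdot2a-a=\frac a2.
\]

(ii) Let $r=\frac12(32T)^{-1/n}$ and
\[
g_z(x)=r^2-5[x_1-\tfrac12]_+^2-r^2\psi_z(x).
\]
On $\cC$ we have $|g_z|\le2$ and $\|\nabla g_z\|\le6$, and $\nabla g_z$ is $16$-Lipschitz. Also $g_z(\widehat x)\le-1$. So the instance again lies in $\mathcal I$, with or without the bump. Since $|\mathcal Z_{1/8}|\ge4T$, we may take $z\in\mathcal Z_{1/8}$ from Lemma \ref{lem:hide}. Then $g_z(z)=0$ and $f_t(z)\le1/8$. The function $2x_1+[g_z(x)]_+/r^2$ is nonnegative on $\cC$, and it is at least $1$ wherever $\psi_z=0$. Therefore
\[
2\,\E\,\Reg+r^{-2}\,\E\,\Vio^+\ge\tfrac34-\tfrac14=\tfrac12,
\]
which gives the stated alternative.

(iii) This is the standard bound. Take $g\equiv-1$ and $f_t(x)=\epsilon_tx_1$ with independent uniform signs $\epsilon_t$. The expected regret, averaged over the signs, is $\E|\sum_t\epsilon_t|/(2T)\ge cT^{-1/2}$ by Khintchine's inequality. Some sign sequence attains at least this average.
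\end{proof}

Strong convexity of the losses does not remove the obstruction. For $n\ge2$, take $f_t(x)=\|x\|^2$ and $g_z(x)=\frac12+r^2-\|x\|^2-r^2\psi_z(x)$. For a suitable $r\le1/2$ of order $T^{-1/(n-1)}$, the set $\{z\in\cC:\|z\|^2=1/2\}$ contains $4T$ points at pairwise distances at least $2r$. The Slater margin is at least $1/4$, and the argument for (i) gives $\E\,\Reg+\E\,\Vio\ge3r^2/4$.

Combining Theorem \ref{th:upper}, Proposition \ref{prop:clip} and Theorem \ref{th:lower} identifies the minimax rates.

\begin{corollary}\label{cor:minimax}
Let the infima below range over randomized algorithms. For $n\ge5$,
\[
\inf\ \sup_{\mathcal I}\ \max\big\{\E\,\Reg,\ \varepsilon_0^{-1}\E\,\Vio\big\}
=\Theta\Big(\min\Big\{1,\ (\varepsilon_0^nT^2)^{-1/(n-2/k)}\Big\}\Big),
\]
with constants depending only on $n$ and $k$. For $n\le4$ and fixed $\varepsilon_0$, the left-hand side is $\Theta(T^{-1/2})$. Both statements remain true if only algorithms with $\E\,\Vio\le0$ on all of $\mathcal I$ are admitted. For every $n\ge1$,
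\[
\inf\ \sup_{\mathcal I}\ \max\big\{\E\,\Reg,\ \E\,\Vio^+\big\}=\Theta\big(T^{-\min\{1/2,2/n\}}\big).
\]
\end{corollary}

We now return to general $\cC$ and $p$ and show that randomization is necessary, even for a learner who knows the constraints completely.

\begin{proposition}\label{prop:det}
Let Assumption \ref{as:g} hold and let $\Phi$ be non-convex. There are an index $i$ and a number $b>0$ with the following property. For every $T$ and every deterministic algorithm, some affine losses with $\|\nabla f_t\|=1$ force
\[
\kappa_g\Reg+\Vio_i\ge b.
\]
\end{proposition}

\begin{proof}
Choose $\bar z\in\operatorname{conv}\Phi\setminus\Phi$ and an index $i$ with $b:=g_i(\bar z)>0$. The point $x^t$ is determined by the earlier losses. We may therefore take $f_t(x)=\langle a^t,x-\bar z\rangle$, where $a^t$ is a unit vector with $f_t(x^t)=\|x^t-\bar z\|$. The sum of the losses is affine and vanishes at $\bar z$, so its minimum over $\Phi$ is at most $0$. It remains to average the inequalities $\kappa_g\|x^t-\bar z\|+g_i(x^t)\ge b$.
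\end{proof}

Finally we turn to OPMM itself. With one constraint and exact quadratic models, it starts from $\lambda^1=0$ and iterates
\begin{equation}\label{eq:opmm}
\begin{aligned}
x^{t+1}&=\operatorname*{arg\,min}_{x\in\cC}\Big\{f_t(x)+\frac1{2\sigma}[\lambda^t+\sigma g(x)]_+^2+\frac\alpha2\|x-x^t\|^2\Big\},\\
\lambda^{t+1}&=[\lambda^t+\sigma g(x^{t+1})]_+.
\end{aligned}
\end{equation}
Proposition 10 of \cite{ZLX} asserts $\Reg=\cO(T^{-1/2})$ for $\sigma=T^{-1/2}$ and $\alpha=T^{1/2}$. Its stated hypotheses are that the data are Lipschitz, the constraints are bounded, the losses are convex quadratics equal to their models, and the constraint models are minorants. The following example meets all of them, as well as the Slater condition.

\begin{proposition}\label{prop:opmm}
Let $\cC=[-1,1]^2$, $f_t(x)=x_1$, $g(x)=-x_1-(x_2)^2$ and $x^1=0$. For $T\ge16$, $\sigma=T^{-1/2}$ and $\alpha=T^{1/2}$, every subproblem in \eqref{eq:opmm} has a unique solution, and $\Reg\ge1-2T^{-1/2}$.
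\end{proposition}

\begin{proof}
We show by induction that $x_2^t=0$ and $(x_1^t)^2+(\lambda^t-1)^2\le1$. This holds for $t=1$. Assume it for $t$, and let $(s,\ell)$ solve the linear system
\[
s=x_1^t+\sigma(\ell-1),\qquad\ell=\lambda^t-\sigma s.
\]
Then
\[
(1+\sigma^2)\big(s^2+(\ell-1)^2\big)=(x_1^t)^2+(\lambda^t-1)^2\le1,
\]
so $\bar x=(s,0)\in\cC$ and $0<\ell<2$.

The convex function $y\mapsto[\lambda^t+\sigma y]_+^2/(2\sigma)$ has derivative $\ell$ at $y=g(\bar x)=-s$. Hence, up to an additive constant, the objective in \eqref{eq:opmm} is bounded below by
\[
x_1+\ell g(x)+\frac\alpha2\|x-x^t\|^2,
\]
with equality at $\bar x$. This minorant is strongly convex because $2\ell<4\le\alpha$, and its gradient vanishes at $\bar x$ because $\alpha\sigma=1$. So $x^{t+1}=\bar x$ is the unique minimizer and $\lambda^{t+1}=\ell$, which completes the induction.

Summing $\lambda^{t+1}=\lambda^t-\sigma x_1^{t+1}$ over $t<T$ gives $\sum_{t=1}^Tx_1^t=-\lambda^T/\sigma\ge-2\sqrt T$. The point $(-1,1)$ is feasible and has loss $-1$, and the bound follows.
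\end{proof}

The augmented Lagrangian in this example is not convex. The example therefore does not affect Theorem 9 of \cite{ZLX}, which assumes this convexity, or Proposition 10 of that paper once the same assumption is added.

\section{Conclusion}\label{sec:concl}

For convex quadratic losses and locally observed smooth constraints with a Slater point, the objective regret $\cO(T^{-1/2})$ of \cite{ZLX} extends to general non-convex constraints only for randomized algorithms, and only up to dimension five. In higher dimensions the optimal rate for a fixed Slater margin is $T^{-2/(n-1)}$. OQE attains it against adaptive losses, while the lower bound needs only one loss that is known in advance.

Our constants depend on $n$, and OQE uses a net whose size is exponential in $n$. We have not determined the optimal dependence on $\varepsilon_0$ when $n\le4$, or the rate when the losses too are observed only at the points played.

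\appendix
\section{Proof of Lemma \ref{lem:pack}}\label{app}

\begin{proof}
Let $K=\widehat x+[-2D_0,2D_0]^n$. The balls $B(x,r/2)$, $x\in E$, are disjoint and lie in $K$. Comparing volumes gives $|E|\le cr^{-n}$.

Suppose now that $|Q|\le\zeta$ on $E$. Since $Q$ is not constant, the quantity $\max_{1\le|\beta|\le k}|\partial^\beta Q(y)|$ is positive. It is a continuous function of $(\theta,y-\widehat x)$. By compactness there is $c_0=c_0(n,k,D_0)>0$ such that
\begin{equation}\label{eq:nondeg}
\max_{1\le|\beta|\le k}|\partial^\beta Q(y)|\ge c_0,\qquad y\in K.
\end{equation}
Put $w=2\sqrt n\,r+(3\zeta/c_0)^{1/k}$. It suffices to prove $|E|\le cr^{-n}w$, and by the first bound we may assume $w\le1$. Let
\[
W=\big\{y\in K:\ w|\partial_i\partial^\beta Q(y)|>|\partial^\beta Q(y)|\text{ for some }i\text{ and some }0\le|\beta|<k\big\}.
\]

We first bound the volume of $W$. Fix $i$ and $\beta$, and let $P(s)$ be the restriction of $\partial^\beta Q$ to a line parallel to the $i$th axis. If $w|P'(s)|>|P(s)|$, then $P$ is not constant. Let $s_j$ be its complex roots, of which there are at most $k$ with multiplicity. Either $P(s)=0$, or
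\[
\sum_j|s-s_j|^{-1}\ge|P'(s)/P(s)|>1/w.
\]
In both cases $s$ is within $kw$ of a root, so such $s$ form a set of length at most $2k^2w$. Fubini's theorem and a union over $i$ and $\beta$ give $\operatorname{vol}(W)\le cw$.

We next show that $B(x,r/2)\subset W$ for each $x\in E$. Suppose instead that $y\in B(x,r/2)\setminus W$. Then $|\partial^\beta Q(y)|\le w^{-|\beta|}|Q(y)|$ for $|\beta|\le k$. Since $\|x-y\|_1\le w/4$, Taylor's formula gives
\[
|Q(x)-Q(y)|\le|Q(y)|\big(e^{\|x-y\|_1/w}-1\big)\le\tfrac12|Q(y)|.
\]
Hence $|Q(y)|\le2\zeta$, and every derivative in \eqref{eq:nondeg} is at most $2\zeta w^{-k}\le2c_0/3$ in absolute value. This contradicts \eqref{eq:nondeg}.

The disjoint balls $B(x,r/2)$ therefore lie in $W$, and $|E|r^n\le cw$.
\end{proof}

\end{document}
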